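# The computational complexity of constrained adaptive control under bounded parameter drift

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Tanaskovic, Fagiano and Gligorovski [1] give a sufficient condition for keeping a stable linear plant with unknown, drifting coefficients inside polytopic constraints forever. This manuscript determines how hard it is to do so whenever *some* causal controller can. The setting is worst case, with positive noise bounds and deterministic controllers.

- Suppose that the coefficients can cross their uncertainty set in $\tau$ steps. Then a controller that remembers the last $O(\tau/\eta)$ rounded measurements comes within $\eta$ of the smallest achievable constraint violation. It can be computed in doubly exponential time.
- Deciding feasibility up to a tolerance $\eta$ is **2-EXPTIME-complete**. This holds already for finite impulse response (FIR) plants with three taps and a growing number of channels. If the coefficients are measured, exponential time suffices, so adaptive control is strictly harder than gain scheduling. The separation needs no complexity conjecture.
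- With zero tolerance, feasibility is **undecidable**, even for FIR plants with a single uncertain coefficient that drifts arbitrarily slowly.

## 2 Problem Statement

The plant has input $u(t)\in\mathbb R^{n_u}$, regressor $\varphi(t)\in\mathbb R^m$, noise-free output $z(t)\in\mathbb R^{n_y}$ and measured output $\tilde y(t)$:

$$\varphi(t+1)=F\varphi(t)+Gu(t),\qquad z(t)=H(t)\varphi(t),\qquad \tilde y(t)=z(t)+e(t),\qquad t\ge0. \tag{1}$$

The matrices $F,G$ and the vector $\varphi(0)$ are known, while $H(t)$ and $e(t)$ are not. An FIR plant with $j$ taps has $\varphi(t)=(u(t-1),\dots,u(t-j))$. Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm that it induces.

**Assumption 1** (Stability and noise). We have $\sum_{k\ge0}\|F^k\|\le\kappa$ for a known integer $\kappa$, and $\|e(t)\|\le1$ for all $t$.

**Assumption 2** (Parameter values and rates). For all $t$, $H(t)\in\Omega$ and $H(t+1)-H(t)\in\mathcal D$, where $\Omega$ and $\mathcal D$ are known, nonempty, bounded polytopes.

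**Assumption 3** (Finite crossing time). We have $\Omega-\Omega\subseteq\tau\mathcal D$ for a known integer $\tau\ge1$.

Such a $\tau$ exists whenever $0$ is interior to $\mathcal D$. Assumption 3 allows coefficients that are known exactly, but excludes coefficients that are unknown and guaranteed constant.

A *scenario* is a sequence $(H(t),e(t))$ that obeys Assumptions 1 and 2. Since $0\in\mathcal D$, every finite scenario extends to an infinite one.

A *controller* $\pi$ is any sequence of maps $u(t)=\pi_t(\tilde y(0),\dots,\tilde y(t))$ with values in a given nonempty, bounded polytope $\mathcal U$. Its task is to enforce $Cz(t)\le g$ for all $t\ge1$. Define its *level*, and the optimal level, by

$$\gamma(\pi)=\sup_{\text{scenarios}}\ \sup_{t\ge1}\ \max_l\,(Cz(t)-g)_l,\qquad \gamma^*=\inf_\pi\gamma(\pi). \tag{2}$$

The controller is *safe* if $\gamma(\pi)\le0$.

**Remark 2.1.** This is the model of [1] in normalized form. There the constrained output is $z+d$ and the measurement is $z+d+v$, with positive componentwise bounds on $d$ and $v$. Since $d(t)$ has no influence on $z(t)$, its worst case can be subtracted from the right-hand side of the constraints. Setting $e=d+v$ and rescaling the outputs gives (1). Constraints on input increments become output constraints after past inputs are appended to the regressor. Conversely, (1) with boxes $\Omega,\mathcal D$ is a plant of [1] with $|d_j|,|v_j|\le1/2$.

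An *instance* consists of the data above and a tolerance $\eta\in(0,1]$. All numbers are rational and written in binary, polytopes are given by inequalities, and $\ell$ denotes the total length. We study the following promise problem.

> **SAFE.** Given an instance that satisfies Assumptions 1–3, answer *yes* if a safe controller exists, and *no* if every controller has level greater than $\eta$. In the remaining cases either answer is allowed.

**Remark 2.2.** Adaptive predictive controllers [1–6] come with sufficient conditions for safety. Exact minimax values are known in special cases, such as a scalar plant with a constant unknown pole [7].

The condition of [1] requires a steady state that is safe for all of $\Omega$, and this can fail on easy instances. Take

$$z(t)=h(t)u(t-1),\quad h(t)\in[100,300],\quad |h(t+1)-h(t)|\le1,\quad \mathcal U=[1/3,1],\quad \varphi(0)=1,$$

with the constraint $|z-100|\le5$. No constant input is safe. Now let $\hat h(t)$ be the projection of $\tilde y(t)/\varphi(t)$ onto $[100,300]$. Then $|h(t+1)-\hat h(t)|\le4$, so $u(t)=100/\hat h(t)$ is safe.

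In general the input must also be chosen for the information that it produces. This is the dual effect of Feldbaum [8].

## 3 Adaptive control algorithm

The exact information state for (2) contains the set of all parameters consistent with the past [9]. The algorithm replaces that set by a window of recent data, as in [1], and selects inputs by solving a finite game on windows. It uses the constants

$$\rho=\max_{H\in\Omega}\|H\|,\qquad \Phi=\kappa\Big(1+\|\varphi(0)\|+\max_{u\in\mathcal U}\|Gu\|\Big),\qquad \beta=1+\|C\|(1+2\rho\Phi),$$

$$\alpha=\frac\eta\beta,\qquad L=\Big\lceil\frac\tau\alpha\Big\rceil,\qquad M=2L+1,\qquad \sigma=\frac{\alpha}{2+2\rho\kappa(1+\|G\|)}. \tag{3}$$

### 3.1 Set membership identification on a window

Let $[\,\cdot\,]$ round each coordinate to the nearest multiple of $\sigma$. Let $\mathcal U_\sigma\subseteq\mathcal U$ contain one point from each cube of this grid that meets $\mathcal U$. Every point of $\mathcal U$ is then within $\sigma$ of $\mathcal U_\sigma$.

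The controller applies inputs from $\mathcal U_\sigma$ and forms the *records* $(\psi(t),q(t))$, where

$$\psi(0)=[\varphi(0)],\qquad \psi(t+1)=[F\psi(t)+Gu(t)],\qquad q(t)=[\tilde y(t)]. \tag{4}$$

Let $\varphi'$ be the exact regressor generated from $\varphi(0)$ by any inputs $u'(t)\in\mathcal U$ with $\|u'(t)-u(t)\|\le\sigma$. Assumption 1 gives $\|\psi(t)-\varphi'(t)\|\le\kappa(1+\|G\|)\sigma$, and

$$\|\psi(t)\|,\ \|\varphi'(t)\|\le\Phi,\qquad \sigma+\|H(\psi(t)-\varphi'(t))\|\le\alpha/2\quad\text{for all }H\in\Omega. \tag{5}$$

An *explanation* of a list of consecutive records is a sequence $H(k)\in\Omega$, with increments in $\mathcal D$, such that each record in the list satisfies

$$\|q(k)-H(k)\psi(k)\|\le1+\alpha/2. \tag{6}$$

A *window* is a list of at most $M$ records that has an explanation. One linear program tests this property.

### 3.2 Infinite horizon game

An opponent starts the game by choosing a window with a single record whose first entry is $[\varphi(0)]$.

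At a window $W$ with last record $(\psi,q)$, the controller chooses $u\in\mathcal U_\sigma$. This determines $\psi^+=[F\psi+Gu]$ and the payment

$$J(W,u)=\max\,(CH^+\psi^+-g)_l. \tag{7}$$

The maximum is over $l$, over all explanations of $W$, and over $H^+\in\Omega\cap(H_{\rm last}+\mathcal D)$, where $H_{\rm last}$ is the last matrix of the explanation.

The opponent then appends a record $(\psi^+,q^+)$, and the oldest record is dropped if the length exceeds $M$. Any grid vector $q^+$ is allowed for which the result is a window. The choice $q^+=[H_{\rm last}\psi^+]$ shows that such a vector exists. By (5) and (6), only finitely many windows are reachable.

**Algorithm 1** (Sliding window controller).

1) Enumerate the reachable windows, their successors and their payments.
2) For each payment value $\lambda$, start from the set of all reachable windows. Repeatedly delete any window $W$ for which no input has $J(W,u)\le\lambda$ and all its successors still in the set. Call the remaining set $\mathcal W_\lambda$.
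3) Let $\hat\gamma$ be the least $\lambda$ for which $\mathcal W_\lambda$ contains all initial windows. For each $W\in\mathcal W_{\hat\gamma}$, tabulate an input that prevents its deletion.
4) On-line, keep the last $\min\{t+1,M\}$ records (4) and apply the tabulated input.

## 4 Properties of the algorithm and of the problem

All proofs are collected in the Appendix. Two lemmas prepare the analysis of Algorithm 1. The first shows that data which can be explained locally can be explained globally by a slightly faster plant.

**Lemma 4.1.** *Let Assumptions 1–3 hold. Consider records at times $0,\dots,t$ such that every stretch of at most $M$ of them has an explanation. Fix an explanation of the last $\min\{t+1,M\}$ records. Then there are $H(0),\dots,H(t)\in\Omega$ that satisfy (6), have increments in $(1+\alpha)\mathcal D$, and end at the same matrix as the fixed explanation.*

The second shows that any controller can be adapted to such a faster plant at little cost.

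**Lemma 4.2.** *Let Assumptions 1–3 hold. For every controller $\pi$,*
$$\hat\gamma\le\gamma(\pi)+\alpha\|C\|(1/2+2\rho\Phi).$$

**Theorem 4.1** (A window suffices). *Let Assumptions 1–3 hold, let $\hat\pi$ be the controller of Algorithm 1, and put $\bar\gamma=\hat\gamma+\alpha\|C\|/2$. Then*

$$\gamma^*\le\gamma(\hat\pi)\le\bar\gamma\le\gamma^*+\eta.$$

*The state of $\hat\pi$ consists of at most $M=2\lceil\beta\tau/\eta\rceil+1$ records. Steps 1)–3) take time $2^{M\,\mathrm{poly}(\ell)}$.*

In particular, if any controller meets the constraints with margin $\eta$, then $\hat\pi$ is safe. No excitation condition or terminal set is needed.

**Remark 4.1.** Using windows as states follows the $l$-complete approximations of Moor and Raisch [10]. Completeness of finite abstractions up to a margin is known for state feedback [11]. Finite windows are near optimal for partially observed Markov decision processes under a filter stability hypothesis [12], whereas in general undiscounted infinite horizon values cannot be approximated by any algorithm [13]. In Theorem 4.1, convexity and drift take the place of filter stability, and they do so for every input sequence.

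The main result says that the doubly exponential running time cannot be avoided. Recall that EXPTIME and 2-EXPTIME are the classes of problems decidable in time $2^{\mathrm{poly}(\ell)}$ and $2^{2^{\mathrm{poly}(\ell)}}$. They differ by the time hierarchy theorem.

**Theorem 4.2** (Complexity).

*(a) SAFE is 2-EXPTIME-complete under polynomial time reductions. Hardness holds for FIR plants with three taps, boxes $\Omega$ and $\mathcal D$, $\beta$ bounded by an absolute constant, and $\eta\ge1/(100m)$. The numbers of inputs and outputs are part of the instance.*

*(b) If $\lceil\beta\tau/\eta\rceil$ is also supplied in unary, SAFE is EXPTIME-complete.*

*(c) There is $c_0>0$ such that no algorithm performs the following task in time $2^{2^{\ell^{c_0}}}$. The algorithm receives an instance that has a safe controller and a rational first measurement, of total length $\ell$. It must return the input $u(0)$ of some controller of level at most $\eta$.*

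*(d) If the controller is told $H(t)$ at each time $t$, the corresponding version of SAFE belongs to EXPTIME, with all data in binary.*

The window cannot be compressed much either. A controller *has $B$ bits of memory* if $u(t)$ and $\zeta(t+1)$ are functions of $(t,\zeta(t),\tilde y(t))$, where the state $\zeta$ takes at most $2^B$ values and $\zeta(0)$ is fixed.

**Theorem 4.3** (Memory). *There is a sequence of three-tap FIR instances with $\tau\to\infty$, $m=O(\log\tau)$ and $1/\eta=O(\log\tau)$, each having a safe controller, on which every controller of level at most $\eta$ needs at least $c_1\tau/\log\tau$ bits of memory. Here $c_1>0$ is an absolute constant. On these instances Algorithm 1 attains level at most $\eta$ with $O(\tau\log^3\tau)$ bits.*

Thus no summary of the past with $\mathrm{poly}(m)$ bits is adequate for all plants. This includes polytopes and ellipsoids of polynomial description length.

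Finally, the tolerance cannot be removed.

**Theorem 4.4** (Exact feasibility). *Fix rationals $\delta>0$ and $R\ge1+2\delta$. Consider two-tap FIR plants whose coefficients are all known except for one, which satisfies $|h(t)|\le R$ and $|h(t+1)-h(t)|\le\delta$. For suitable fixed dimensions, it is undecidable whether such a plant with given constraints has a safe controller.*

**Remark 4.2.** Reif [14] proved doubly exponential lower bounds for succinctly described finite games of incomplete information. See also [15] for partially observed Markov decision processes. In those problems the moves are discrete, and the hidden state follows arbitrary rules that depend on the moves.

In (1) the hidden state ignores the controller, the measurements are linear and all constraints are convex. The work in Theorem 4.2 is to obtain both discrete decisions and an exponentially large, rewritable memory from the dual effect. I know of no earlier completeness result for dual control of linear plants.

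The encoding of clauses by inequalities is standard [16]. The use of probabilistic automata for Theorem 4.4 follows [17].

**Remark 4.3.** The plants in the lower bounds are artificial, and those in Theorems 4.2 and 4.3 mix fast and slow coefficients. The theorems limit methods that are meant to cover the whole class of [1], and say nothing about typical plants. Theorem 4.1 concerns constraint levels. It does not optimize the quadratic tracking cost of [1].

## 5 Worst case study

This section constructs the plants used in Theorems 4.2 and 4.3. Each of them enforces the rules of a discrete game.

A *recall game* is specified by:

- integers $N>n\ge2$;
- an initial vector $s^{-1}\in\{\pm1\}^N$;
- a formula $\Psi(s,s')$ on two vectors in $\{\pm1\}^N$, in conjunctive normal form with three literals per clause, where $+1$ means true.

In round $r=0,1,\dots$ an opponent announces $b^r\in\{\pm1\}$. The player must then choose $s^r\in\{\pm1\}^N$ such that $s^r_1=b^r$ and $\Psi(s^{r-1},s^r)$ holds. The *address* of the round is

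$$a^r=(1,s^r_3,\dots,s^r_{n+1})\in\{\pm1\}^n,$$

and the round is a *claim* if $s^r_2=1$.

In the game $\Gamma_A$, a claim is legal only if $a^r=a^{r'}$ for some $r'\ge0$ with $r-A\le r'<r$. The player wins by moving legally forever.

Given a recall game and an integer $A\ge1$, we build a three-tap FIR plant. Its inputs are scalars $o,c,\bar c$ and vectors $s,\xi\in\mathbb R^N$ and $p=(p_0,\dots,p_N)$. The polytope $\mathcal U$ is defined by

$$o=1,\quad 0\le c\le1,\quad \bar c=1-c,\quad |s_i|\le c,\quad \xi_i=s_i+\bar c,\quad |p_i|\le4. \tag{8}$$

These relations imply $|\xi_i|\le1$. In the initial regressor, $p=0$, the input $u(-2)$ has $c=1$ and $s=s^{-1}$, and the inputs $u(-1)$ and $u(-3)$ have $c=0$.

Every entry of the regressor is also an output, with known coefficient 1. Write $\tilde a=(c,s_3,\dots,s_{n+1})$. The uncertain outputs are

$$\begin{aligned}
z_\star(t+1)&=h_\star(t+1)\,o(t),\\
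z_i(t+1)&=h_i(t+1)\,\xi_i(t)+w_i(t+1)\,\bar c(t),\qquad i=1,\dots,N,\\
z_0(t+1)&=\tfrac1n\,h_0(t+1)^T\tilde a(t).
\end{aligned} \tag{9}$$

The coefficients vary independently, within the bounds of Table 1.

| Coefficient | Range | Largest change per step |
|---|---|---|
| $h_\star,h_1,\dots,h_N$ | $[-3,3]$ | $1$ |
| $w_1,\dots,w_N$ | $[-8,8]$ | $16$ |
| each entry of $h_0\in\mathbb R^n$ | $[-3,3]$ | $\delta=1/(4nA)$ |

*Table 1. Bounds on the uncertain coefficients.*

For each clause of $\Psi$, let $\Lambda(t)$ be the sum of its three literals, evaluated as signed coordinates of $(s(t-2),s(t))$. The constraints at time $t+1$ are

$$\begin{aligned}
|c(t)+c(t-1)-1|&\le0, &&\text{(10a)}\\
\Lambda(t)&\ge-1\quad\text{for each clause}, &&\text{(10b)}\\
|z_\star(t+1)-s_1(t)|&\le3, &&\text{(10c)}\\
|z_i(t+1)-p_i(t)|&\le10-7c(t),\quad i=1,\dots,N, &&\text{(10d)}\\
|z_0(t+1)-p_0(t)|&\le1+\tfrac1{2n}+2(1-s_2(t)). &&\text{(10e)}
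\end{aligned}$$

We take $\eta=1/(100n)$, $\kappa=3$ and $\tau=24nA$. Since $\|C\|\le9$, $\rho\le11$ and $\Phi\le18$, the constant $\beta$ is bounded independently of the game.

The constraints play the following roles.

- The input $c$ is a clock, and round $r$ is played at time $2r$.
- At odd times, (10d) demands a prediction of $h_i$. This is possible only after a probe of nearly full amplitude, of either sign, which forces $s_i\approx\pm1$.
- The coefficient $w_i$ spoils the probe if the clock is not sharp. This keeps small violations from accumulating.
- Measuring $z_0$ at an address confines $h_0$ to a slab, which then widens slowly. A claim satisfies (10e) only if the slab of its address is recent. The feasible parameter set therefore stores exponentially many bits, and the drift erases the old ones.

For a sequence $b^0,b^1,\dots$, define the *test measurements* by

$$\tilde y_\star(2r)=\tilde y_\star(2r+1)=b^r/2,\qquad \tilde y_0(t)=\dots=\tilde y_N(t)=0, \tag{11}$$

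with every known output reported after rounding to the nearest integer.

**Lemma 5.1.** *(a) If the player wins $\Gamma_A$, the plant (8)–(10) has a safe controller.*

*(b) If a controller of level at most $\eta$ receives the test measurements, then $s^r=\operatorname{sign}s(2r)$ is a winning strategy in $\Gamma_{2A}$.*

**Lemma 5.2.** *Fix an alternating Turing machine that halts on every branch. Let $X$ be an input, and let $S$ be a power of two such that the input and the computation fit in $S-2$ cells. In time $\mathrm{poly}(|X|+\log S)$ one can construct a recall game with $n=\log_2S+O(1)$ that has the following property for $A=8S$. If the machine accepts $X$, the player wins $\Gamma_A$. If it rejects $X$, the player cannot win $\Gamma_{2A}$.*

## Appendix

*Proof of Lemma 4.1.* For $i\ge0$ let
$$I_i=[t-(i+1)L,\ t-(i-1)L]\cap[0,t].$$
Each nonempty $I_i$ contains at most $M$ times, so its records have an explanation $H^i$. For $H^0$ take the restriction of the fixed explanation.

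For $k=t-iL-j\ge0$ with $0\le j\le L$, put

$$H(k)=\Big(1-\frac jL\Big)H^i(k)+\frac jL\,H^{i+1}(k).$$

Such a $k$ lies in $I_i\cap I_{i+1}$. The definitions for $(i,L)$ and $(i+1,0)$ agree, and $H(t)=H^0(t)$. Membership in $\Omega$ and (6) follow by convexity.

For $j\ge1$, the increment $H(k+1)-H(k)$ equals a convex combination of the increments of $H^i$ and $H^{i+1}$, plus $(H^i(k)-H^{i+1}(k))/L$. By Assumption 3 it lies in $\mathcal D+(\tau/L)\mathcal D\subseteq(1+\alpha)\mathcal D$. ∎

*Proof of Lemma 4.2.* Fix $H^\circ\in\Omega$ and put $\theta=1/(1+\alpha)$. We play the game of Section 3.2 by running a copy of $\pi$, with its own inputs $u'$ and its own exact regressor $\varphi'$. When the record $(\psi(k),q(k))$ arrives, the copy receives the measurement

$$\tilde y'(k)=\theta q(k)+(1-\theta)H^\circ\varphi'(k)$$

and returns $u'(k)$. We play a point of $\mathcal U_\sigma$ within $\sigma$ of $u'(k)$, so (5) applies.

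Consider the payment at time $t$ of any resulting play, and an explanation and a matrix $H^+$ that attain it. Every stretch of at most $M$ records of the play is part of a window, so Lemma 4.1 gives $H(0),\dots,H(t)$. Set $H(t+1)=H^+$ and

$$H'(k)=\theta H(k)+(1-\theta)H^\circ,\qquad 0\le k\le t+1.$$

Then $H'(k)\in\Omega$, and the increments of $H'$ lie in $\mathcal D$. For $k\le t$, (5) and (6) give

$$\|\tilde y'(k)-H'(k)\varphi'(k)\|=\theta\,\|q(k)-H(k)\varphi'(k)\|\le\theta(1+\alpha)=1.$$

The signals of the copy are therefore the closed-loop signals of $\pi$ in a scenario with parameters $H'$. Hence every component of $CH'(t+1)\varphi'(t+1)-g$ is at most $\gamma(\pi)$.

Since $1-\theta\le\alpha$, (5) also gives

$$\|H^+\psi(t+1)-H'(t+1)\varphi'(t+1)\|\le\alpha/2+2\alpha\rho\Phi. \tag{12}$$

So no payment of this strategy exceeds $\gamma(\pi)+\alpha\|C\|(1/2+2\rho\Phi)$.

Let $\lambda$ be the largest payment that the strategy ever makes. Every window that it can visit has an input with payment at most $\lambda$, all of whose successors it can also visit. None of these windows is deleted in step 2), and they include all initial windows. Thus $\hat\gamma\le\lambda$. ∎

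*Proof of Theorem 4.1.* Run $\hat\pi$ in any scenario. By (5) with $\varphi'=\varphi$, the true parameters satisfy (6). The stored lists are therefore windows that form a play, and by induction they stay in $\mathcal W_{\hat\gamma}$.

The true $H(t+1)$ is among the matrices $H^+$ in (7). Using (5) once more gives $\gamma(\hat\pi)\le\hat\gamma+\alpha\|C\|/2=\bar\gamma$. Lemma 4.2 gives $\bar\gamma\le\gamma^*+\alpha\beta=\gamma^*+\eta$.

Vertices of the polytopes have polynomial bit length. So the constants in (3) can be computed in time $2^{\mathrm{poly}(\ell)}$, and $\rho$, $\Phi$, $1/\sigma$, $M$ and $|\mathcal U_\sigma|$ are at most $2^{\mathrm{poly}(\ell)}$.

A reachable record has $\|\psi\|\le\Phi$ and $\|q\|\le\rho\Phi+2$, so it occupies

$$O\big((m+n_y)\log((2+\Phi+\rho\Phi)/\sigma)\big) \tag{13}$$

bits. There are thus at most $2^{M\,\mathrm{poly}(\ell)}$ reachable windows. Successors and payments are found by linear programs of size $\mathrm{poly}(M,\ell)$. Steps 2) and 3) take time polynomial in the size of the resulting graph. ∎

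*Proof of Lemma 5.1(a).* At time $t=2r$, let $b^r$ be the sign of $\tilde y_\star(t)$, with $\operatorname{sign}0=1$. Apply $c=1$ and $s=s^r$, where $s^r$ is the winning reply. At odd times apply $c=0$ and $s=0$. Unless stated otherwise, put $p=0$.

Constraint (10a) holds. So does (10b), because a satisfied clause has $\Lambda\ge-1$, and $\Lambda=0$ at odd times.

For (10c), at $t=2r$ we have $|h_\star(t+1)-\tilde y_\star(t)|\le2$. Hence $b^rh_\star(t+1)\in[-2,3]$, which gives the constraint. At odd times it follows from $|h_\star|\le3$.

For (10d), at even times $|z_i(t+1)|\le3$. At odd times put $p_i(t)=s_i(t-1)\tilde y_i(t)$. This number is within 1 of $h_i(t)$, so it lies in $[-4,4]$. Since $z_i(t+1)=h_i(t+1)+w_i(t+1)$, the prediction error is at most $1+1+8=10$.

For (10e), the right-hand side is at least 3 unless $t=2r$ and round $r$ is a claim. In that case $a^r=a^{r'}$ with $r-A\le r'<r$, and we put $p_0(t)=\tilde y_0(2r'+1)\in[-4,4]$. The prediction error is at most $1+2A\delta=1+1/(2n)$. ∎

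*Proof of Lemma 5.1(b).* The test measurements arise in the scenario where $h_\star=\tilde y_\star$ and all other uncertain coefficients vanish. Hence (10a) and (10b) hold up to $\eta$.

We use the following observation, which relies on the independence of the rows in (9). Replace the coefficients of one row by any admissible trajectory whose output stays within 1 of the test measurement up to time $t$. With a suitable noise, the measurements and inputs up to time $t$ are unchanged. So the constraints at time $t+1$ hold up to $\eta$ for the new trajectory too.

For the rows $0,\dots,N$ the test measurement is zero, so the negative of such a trajectory also qualifies. Since $\max\{|z-p|,|-z-p|\}\ge|z|$, we obtain:

> (∗) Let $i\in\{0,\dots,N\}$. If an admissible trajectory of row $i$ gives $|z_i(k)|\le1$ for $0\le k\le t$, then $|z_i(t+1)|$ exceeds the right-hand side of its constraint, (10d) or (10e), by at most $\eta$.

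*Step 1: the inputs are almost binary.* We show by induction on $r\ge-1$ that

$$|s_i(2r)|\ge1-8\eta\ \text{ for all }i,\qquad c(2r)\ge1-8\eta,\qquad c(2r+1)\le9\eta. \tag{14}$$

For $r=-1$ this is the initial condition. Let $t=2r\ge0$, fix $i\in\{1,\dots,N\}$, and write

$$x=1-c(t),\qquad x'=c(t+1),\qquad y=1-|s_i(t)|.$$

By (8), $y\ge x$. By (10a) and the induction hypothesis, $x\le10\eta$ and $x'\le x+\eta$.

Put $\mu=\min\{1,y+7x\}$. Choose $h_i(k)=1$ and $w_i(k)=0$ for $k\le t$, which gives $|z_i(k)|\le1$.

Next choose $h_i(t+1)=1+\mu$. Since $|\xi_i(t)|\le1-y+x\le1$,

$$|h_i(t+1)\xi_i(t)|\le1-y+x+\mu\le1+8x.$$

As $\bar c(t)=x$, some $w_i(t+1)\in[-8,8]$ makes $|z_i(t+1)|\le1$.

Finally choose $h_i(t+2)=2+\mu$ and $w_i(t+2)=8$. The whole trajectory is admissible, and $\xi_i(t+1)\ge1-2x'$. Applying (∗) at time $t+1$ gives

$$(2+\mu)(1-2x')+8(1-x')\le10-7x'+\eta.$$

Since $\mu\le1$, it follows that

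$$\mu\le7x'+\eta\le7x+8\eta\le78\eta<1.$$

Therefore $\mu=y+7x$, and so $y\le8\eta$. The other two inequalities in (14) follow from (8) and (10a).

In particular $s^r=\operatorname{sign}s(2r)$ is well defined. It depends only on $b^0,\dots,b^r$.

*Step 2: the formula holds.* A false clause would give $\Lambda(2r)\le-3(1-8\eta)<-1-\eta$, contrary to (10b).

*Step 3: the opponent's bit is copied.* Let $t=2r$ and suppose that $s^r_1=-b^r$. Take $h_\star(k)=\tilde y_\star(k)+b^r$ for $k\le t$, and $h_\star(t+1)=5b^r/2$. This trajectory is admissible and stays within 1 of the test measurement up to time $t$. But

$$|z_\star(t+1)-s_1(t)|\ge7/2-8\eta>3+\eta,$$

contrary to (10c).

*Step 4: claims are legal in $\Gamma_{2A}$.* Let round $r$ be a claim, and put $t=2r$ and $a=a^r$. Suppose that $a^{r'}\ne a$ for all $r'\ge0$ with $r-2A\le r'<r$. Consider the admissible trajectory

$$h_0(k)=\lambda(k)\,a,\qquad \lambda(k)=1+\max\Big\{0,\ \frac1n-(t+1-k)\delta\Big\},\qquad 0\le k\le t+1.$$

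We check that $|z_0(k)|\le1$ for $0\le k\le t$. If $\lambda(k)=1$, this follows from $\|\tilde a(k-1)\|\le1$. Otherwise $k-1>t-4A$, and there are two cases.

- If $k-1$ is odd, then $\|\tilde a(k-1)\|\le9\eta$ by (8) and (14). So $|z_0(k)|\le18\eta\le1$.
- If $k-1=2r'$, then $a^{r'}\ne a$ by supposition. Also $a^{r'}\ne-a$, because both addresses start with 1. So $|a^Ta^{r'}|\le n-2$, and (14) gives
$$|z_0(k)|\le\Big(1+\frac1n\Big)\Big(1-\frac2n+8\eta\Big)\le1.$$

Now (∗) and $s_2(t)\ge1-8\eta$ give
$$z_0(t+1)\le1+\frac1{2n}+17\eta.$$
On the other hand, (14) gives
$$z_0(t+1)\ge\Big(1+\frac1n\Big)(1-8\eta)\ge1+\frac1n-16\eta.$$
These bounds contradict each other because $33\eta<1/(2n)$. ∎

*Proof of Lemma 5.2.* We use the usual normal form. The machine has one tape, every configuration has two successors labelled $\omega=\pm1$, and halting configurations repeat.

A configuration is a word $v_0\cdots v_{S-1}$, with the state attached to the scanned cell and with the two end cells never scanned. Letter $j$ of the successor $\omega$ is a fixed function $f_\omega(v_{j-1},v_j,v_{j+1})$, with indices modulo $S$.

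An address encodes a triple consisting of a number modulo 8, a cell and a letter. The rounds are grouped into *sweeps* $\nu=0,1,\dots$. A sweep has $4S$ rounds, four for each cell $j$ in turn. The rules are as follows.

- Sweep 0 has no claims. All four rounds for cell $j$ use the address $(0,j,v_j)$, where $v$ is the initial configuration. We say that they *write* $v_j$.
- In the first round of a sweep $\nu\ge1$, a bit $\omega$ is fixed for that sweep. It equals the opponent's current bit if the state written in the previous sweep is universal. Otherwise the player chooses it.
- In a sweep $\nu\ge1$, the first three rounds for cell $j$ are claims. Their addresses are $(\nu-1,j-1,v)$, $(\nu-1,j,v')$ and $(\nu-1,j+1,v'')$, with letters chosen by the player. The fourth round is not a claim. It writes $f_\omega(v,v',v'')$ by using the address $(\nu,j,f_\omega(v,v',v''))$.
- Writing a rejecting state is forbidden.

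Besides its distinguished coordinates, the vector $s^r$ stores the round number modulo $32S$, flags for the start and for sweep 0, the bit $\omega$, the three current letters, and the type of the last state written. A circuit of size $\mathrm{poly}(|X|+\log S)$ then checks the rules from $(s^{r-1},s^r)$. Adding its gate values as further coordinates of $s^r$ turns it into a formula $\Psi$ of the required form.

Suppose that the machine accepts. The player follows an accepting strategy and always claims the letters written in the previous sweep. Each was written fewer than $8S=A$ rounds earlier, so the player wins $\Gamma_A$.

Now consider legal play in $\Gamma_{2A}$, and a claim in sweep $\nu$. The preceding $2A=16S$ rounds belong to the sweeps $\nu-4,\dots,\nu$. Among these rounds, the first field equals $\nu-1$ modulo 8 only in the writes of sweep $\nu-1$ and in earlier claims of sweep $\nu$.

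By induction over the claims of sweep $\nu$, every claimed letter is therefore the one written in that cell in sweep $\nu-1$. So the sweeps spell out a branch of the computation. If the machine rejects, the opponent can steer this branch to a rejecting state, at which point the player has no legal move. ∎

*Proof of Theorem 4.2.* We use the theorem of Chandra, Kozen and Stockmeyer [18] that, for $S\ge\log|X|$, alternating space $O(S)$ equals deterministic time $2^{O(S)}$. In particular, alternating polynomial space equals EXPTIME, and alternating space $2^{\mathrm{poly}}$ equals 2-EXPTIME. A step counter makes these machines halt on every branch.

(a), (b). Answer *yes* exactly when $\bar\gamma\le\eta$. By Theorem 4.1 this solves SAFE in time $2^{M\,\mathrm{poly}(\ell)}$, which gives both upper bounds.

For hardness, apply Lemma 5.2 and build the plant (8)–(10). This takes time $\mathrm{poly}(|X|+\log S)$, because $A$ enters the plant only through the numbers $\delta$ and $\tau$. By Lemma 5.1, acceptance yields a safe controller, and rejection excludes every controller of level at most $\eta$.

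Taking $S$ exponential proves (a). Taking $S$ polynomial proves (b), since $\beta\tau/\eta=O(n^2S)$.

(c). By the time hierarchy theorem, some language $\mathcal L$ in 2-EXPTIME is not decidable in time $O(2^{2^{|X|}})$. Its complement also belongs to 2-EXPTIME.

Consider the alternating machine that first chooses a bit existentially. It then verifies $X\in\mathcal L$ if the bit is $+1$, and $X\notin\mathcal L$ if it is $-1$. In the game of Lemma 5.2, add a coordinate that the player chooses in round 0, that must remain constant, and that must equal the bit $\omega$ of sweep 1.

With the correct choice the player wins $\Gamma_A$, so the plant always has a safe controller. With the wrong choice the player cannot win $\Gamma_{2A}$, whatever $b^0$ is.

Give a controller of level at most $\eta$ the first test measurement, with $b^0=1$. By Lemma 5.1(b), the sign of the added coordinate of its input $u(0)$ decides whether $X\in\mathcal L$. For long inputs $\ell\le|X|^d$ with a fixed $d$, so the assertion holds with $c_0=1/(2d)$.

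(d). Put $D=n_ym$, $\sigma'=\alpha/(2\tau)$ and $K=\lceil(D+1)/\sigma'\rceil$. Let $\Omega_0$ consist of the convex combinations of at most $D+1$ vertices of $\Omega$ whose weights are multiples of $1/K$. This set can be listed in time $2^{\mathrm{poly}(\ell)}$. By Carathéodory's theorem and rounding of the weights, each $H\in\Omega$ has an approximation $\hat H\in\Omega_0$ with $H-\hat H\in\sigma'(\Omega-\Omega)$.

Consider the game on pairs $(\psi,\hat H)$ that starts at $[\varphi(0)]$ and any $\hat H\in\Omega_0$. After the controller chooses $u\in\mathcal U_\sigma$, the opponent chooses $\hat H^+\in\Omega_0$ with $\hat H^+-\hat H\in(1+\alpha)\mathcal D$. The payment is the largest component of $C\hat H^+\psi^+-g$ over all such choices. This game has $2^{\mathrm{poly}(\ell)}$ positions and is solved as in Algorithm 1.

The approximations of a true parameter trajectory form a legal play, because $2\sigma'\tau=\alpha$. By (5), the optimal strategy thus gives a controller whose level exceeds the value of the game by at most $\|C\|(\alpha/2+2\sigma'\rho\Phi)\le\eta$.

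Conversely, run a copy of any controller as in Lemma 4.2. Show it the admissible trajectory $\theta\hat H(k)+(1-\theta)H^\circ$ and zero noise. Estimate (12) shows that the value of the game exceeds the level of that controller by at most $\eta$.

The value is therefore within $\eta$ of the optimal level. Repeating the construction with $\eta/3$ in place of $\eta$ decides the problem. ∎

*Proof of Theorem 4.3.* Let $S$ be a power of two, $A=S$ and $n=\log_2S+2$. An address consists of the leading 1, a number modulo $S$ and one data bit. Use the following recall game.

- A round $r<S$ is not a claim. Its address carries the number $r$ and the data bit $b^r$.
- A round $r$ with $S\le r<2S$ is a claim. Its address carries the number $r-S$ and a data bit chosen by the player.
- Later rounds are not claims.

A saturating counter checks these rules with $O(\log S)$ gates. Hence $N$, $m$ and $n_y$ are $O(\log S)$, while $\tau=24nS$. The player wins $\Gamma_A$ by repeating the first $S$ bits, so the plant has a safe controller.

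Take a controller of level at most $\eta$ with $B$ bits of memory. Give it the test measurements for arbitrary $b^0,\dots,b^{S-1}$, with $b^r=1$ afterwards. By Lemma 5.1(b), its data bit in round $S+j$ equals $b^j$ for $0\le j<S$.

Its inputs from time $2S$ on are determined by $\zeta(2S)$ and by the entries of $\varphi(2S)$ rounded to integers. These entries lie in $[-4,4]$. Therefore $2^B9^m\ge2^S$, and
$$B\ge S-4m\ge c_1\tau/\log\tau$$
for large $S$.

Algorithm 1 has level at most $\eta$ here, since $\gamma^*\le0$. It stores $M=O(\tau n)$ records, each of $O(n\log n)$ bits by (13). This is $O(\tau\log^3\tau)$ bits. ∎

*Proof of Theorem 4.4.* We reduce from the emptiness problem for probabilistic automata. Its data are rational column-stochastic $d\times d$ matrices $P_{+1},P_{-1}$, a rational probability vector $x^\circ$, a rational vector $f\in[0,1]^d$ and a rational threshold $\lambda$. The question is whether some finite word $\omega_1\cdots\omega_j$ has *value*
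$$f^TP_{\omega_j}\cdots P_{\omega_1}x^\circ>\lambda.$$
This problem is undecidable for a suitable fixed $d$ [19].

Define

$$\hat P_b=\begin{bmatrix}0&I\\P_b&0\end{bmatrix},\qquad \hat x=\begin{bmatrix}x^\circ\\0\end{bmatrix},\qquad \hat f=\begin{bmatrix}f\\f\end{bmatrix}.$$

Then $\hat f^T\hat P_{b_t}\cdots\hat P_{b_1}\hat x$ is the value of the word $b_1b_3b_5\cdots$ formed by the letters in odd positions.

The plant has inputs $o=1$, $c\in[0,1]$, $p\in[-R-1,R+1]$ and a probability vector $x\in\mathbb R^{2d}$. Both inputs in the initial regressor have $c=1$, $p=0$ and $x=\hat x$. All regressor entries are known outputs. The only uncertain output is $z_\star(t)=h(t)\,o(t-1)=h(t)$.

Put $\mu(t)=(p(t)-p(t-1))/\delta$ and $K=1+(R+1)/\delta$. The constraints at time $t+1$ are

$$\begin{gathered}
|z_\star(t+1)-p(t)|\le1+\delta,\qquad c(t)\le0,\qquad \|x(t)-\hat x\|\le1-c(t-1),\qquad \hat f^Tx(t)\le\lambda,\\
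\|x(t)-\hat P_b\,x(t-1)\|\le\tfrac12(1-b\mu(t))+Kc(t-1),\qquad b=\pm1.
\end{gathered} \tag{15}$$

They amount to finitely many linear inequalities. At $t=0$ they force $x(0)=\hat x$, and the second line is vacuous.

*Suppose that no word has value above $\lambda$.* Apply $c(t)=0$. Put $p(0)=\tilde y_\star(0)$, and for $t\ge1$ let $p(t)$ be the projection of $\tilde y_\star(t)$ onto $[p(t-1)-\delta,\ p(t-1)+\delta]$.

We have $|p(t)-h(t)|\le1$ by induction. Indeed, the interval $[h(t)-1,h(t)+1]$ contains $\tilde y_\star(t)$ and meets the interval onto which we project, so it contains the projection. This gives the first constraint in (15) and $|p(t)|\le R+1$. Also $|\mu(t)|\le1$ for $t\ge1$.

Apply $x(0)=\hat x$ and

$$x(t)=\sum_{b=\pm1}\tfrac12(1+b\mu(t))\,\hat P_b\,x(t-1),\qquad t\ge1.$$

Then
$$x(t)-\hat P_bx(t-1)=\tfrac12(1-b\mu(t))(\hat P_{-b}-\hat P_b)x(t-1),$$
which gives the second line of (15). Moreover, $x(t)$ is a convex combination of the vectors $\hat P_{b_t}\cdots\hat P_{b_1}\hat x$, so $\hat f^Tx(t)\le\lambda$. The controller is safe.

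*Suppose that $\omega_1\cdots\omega_j$ has value above $\lambda$, and that a safe controller exists.* Let
$$(b_1,\dots,b_{2j})=(\omega_1,-\omega_1,\dots,\omega_j,-\omega_j).$$
Report the known outputs exactly, and report
$$\tilde y_\star(t)=\delta(b_1+\dots+b_t)\in[-\delta,\delta],\qquad 0\le t\le2j.$$

For each such $t$ and either sign, consider the trajectory with $h(k)=\tilde y_\star(k)\pm1$ for $k\le t$ and $h(t+1)=\tilde y_\star(t)\pm(1+\delta)$. It is admissible because $R\ge1+2\delta$, and it is consistent with the measurements up to time $t$.

The first constraint in (15) therefore forces $p(t)=\tilde y_\star(t)$. Hence $\mu(t)=b_t$ for $1\le t\le2j$, and the second line forces $x(t)=\hat P_{b_t}x(t-1)$. It follows that $\hat f^Tx(2j)>\lambda$, which violates (15). ∎
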